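# A Short Proof of Nearly-Optimal Bandit Learning in Stackelberg Games with Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan et al. (2026) showed that the leader in a repeated Stackelberg game with side information can achieve $\tilde O(\sqrt T)$ regret under bandit feedback, provided that either the contexts or the follower types are stochastic. Their proof invokes a different linear contextual bandit theorem in each case. We give a one-page proof that covers both cases with one algorithm and invokes no bandit theorem. With $K$ follower types the regret is at most $7K\sqrt{T\log(T+1)}+2K+2$, which implies both of their bounds. The new ingredient is a multiplicative weights update whose factor is a rational function of the loss estimate. Its analysis uses only two moments of the estimate, so it needs no concentration inequality, optimal design or forced exploration.

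## 1 Introduction

A transit agency that announces how often it inspects each line, and then faces riders who decide whether to pay, is playing a *Stackelberg game*. The agency (the *leader*) commits to a randomized strategy, and each rider (a *follower*) best-responds. Riders come in several *types* with different incentives. The stakes also vary with *side information*, such as the hour or the weather. The agency sees how each encounter turns out, but never learns the rider's type.

Harris et al. (2024) introduced the online version of this problem. They showed that no-regret learning is impossible if an adversary controls both the contexts and the types. When one of the two sequences is stochastic and follower utilities ignore the context, they obtained $\tilde O(T^{2/3})$ regret under bandit feedback. The main result of Balcan et al. (2026, Theorems 3.1 and 3.2) removes the restriction on follower utilities and achieves expected regret

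- $O(K\sqrt T\log T)$ for adversarial contexts and stochastic types, and
- $O(K^{2.5}\sqrt T\log T)$ for stochastic contexts and adversarial types.

Their reduction to linear contextual bandits is brief, and the difficulty lies in the two theorems it calls. The first is the guarantee for OFUL (Abbasi-Yadkori et al., 2011), which rests on a self-normalized martingale inequality and the elliptical potential lemma. The second is the guarantee for logdet-FTRL (Liu et al., 2023), which rests on a lifting to covariance matrices, a log-determinant barrier, and concentration bounds for covariances estimated from reused contexts.

The shortest alternative we know how to assemble from the literature is to run a linear version of EXP4 on a grid of policies. Its loss estimates must be kept bounded. One therefore computes an exploration distribution in every round using John's theorem or the Kiefer–Wolfowitz theorem, mixes it into the weights, and balances the mixing rate against the learning rate.

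**Our contributions.** We show that the loss estimates need not be bounded, which removes this last piece of machinery. Let $Y$ be a policy's scaled loss estimate, and let $s$ be a known bound on its second moment. In place of $e^{-Y}$, we multiply the policy's weight by
$$\frac{1+s}{1+Y+Y^2}.$$
The leader samples directly from the weights. The analysis uses an orthonormal basis, the inequality $\log x\le x-1$, and the identity $(1+y+y^2)(1-y+y^2)=1+y^2+y^4$. It does not use the geometry of best-response regions.

The result is $O(K\sqrt{T\log T})$ regret in both settings (Theorems 3.2 and 3.3). The adversary may be adaptive, follower utilities may depend on the context, and the only feedback used is the leader's realized utility. The algorithm is not told which setting it faces. Appendix A.1 contains the entire proof.

We establish the guarantees of Balcan et al. with a new learner, and do not reanalyze their two subroutines. Both approaches take exponential time in the worst case, but ours, like EXP4, keeps up to $(T+1)^K$ weights (Section 3.4). The improved dependence on $K$ also follows from the EXP4 route. What we claim as new is the update and the proof it permits.

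### 1.1 Related work

**Learning in Stackelberg games.** Online learning against finitely many follower types goes back to Balcan et al. (2015). We take our policy class from Harris et al. (2024), who run Hedge on best responses to a grid of type distributions under full feedback. Balcan et al. (2026) use a similar grid for auctions and persuasion. Describing a strategy by its vector of payoffs against the $K$ types is the idea behind their reduction and that of Bernasconi et al. (2023).

**Linear bandits with expert advice.** The closest argument to ours is the extension of EXP4 (Auer et al., 2002) to linear losses by means of John's exploration (Cesa-Bianchi and Kakade, 2011; Bubeck et al., 2012). Liu et al. (2023) observe that a linear EXP4 gives $\tilde O(d\sqrt T)$ regret in $d$-dimensional adversarial linear contextual bandits. Our loss estimate is the least-squares estimate used in this literature (Dani et al., 2007). Our numerator $1+s$ is a form of the leverage bonus of Bartlett et al. (2008) and Zimmert and Lattimore (2022), which Jin (2026) adapts to experts with changing features. Zhao et al. (2025) combine a bonus with clipped estimates. These bonus methods all retain an exploration distribution. Ito et al. (2020) instead control the estimates by truncating a log-concave distribution, a structure our policy grid lacks.

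**Other multiplicative updates.** Replacing the exponential by a polynomial is the idea of Prod (Cesa-Bianchi et al., 2007). Our denominator is modeled on the influence function $\log(1+y+y^2/2)$ of Catoni (2012), whose mean estimator Lee et al. (2021) apply to linear bandits. For multi-armed bandits, Neu (2015) obtains high-probability bounds without forced exploration. That argument uses nonnegative estimates, whereas ours can be arbitrarily negative.

## 2 Preliminaries

Write $[K]=\{1,\dots,K\}$, and let $\Delta(\mathcal A)$ be the set of distributions on a finite set $\mathcal A$. Logarithms are natural, and all maps and selections are taken to be measurable.

The leader and followers have finite action sets $\mathcal A_l$ and $\mathcal A_f$, and contexts lie in $\mathcal Z\subseteq\mathbb R^d$. The leader's utility is $u(z,a_l,a_f)\in[-1,1]$, extended linearly to mixed strategies $x\in\mathcal X:=\Delta(\mathcal A_l)$. A follower of type $i\in[K]$ answers $x$ in context $z$ with a best response $b_i(z,x)\in\mathcal A_f$, under a fixed tie-breaking rule. The leader can evaluate $u$ and $b_1,\dots,b_K$, as the algorithm of Balcan et al. (2026) also does.

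At the start of round $t\in[T]$, a context $z_t$ and a type $f_t$ are fixed, possibly depending on the past. The leader sees $z_t$, commits to $x_t\in\mathcal X$, draws $a_{l,t}\sim x_t$, and observes $u_t:=u(z_t,a_{l,t},b_{f_t}(z_t,x_t))$. The type is never revealed.

It is convenient to work with losses. Define $\ell(z,x)\in[0,1]^K$ and $c_t\in[0,1]$ by
$$\ell(z,x)[i]:=\frac{1-u(z,x,b_i(z,x))}{2},\qquad c_t:=\frac{1-u_t}{2}.$$
Given everything that precedes the draw of $a_{l,t}$, the observed loss $c_t$ has mean $\ell(z_t,x_t)[f_t]$.

**Definition 2.1 (Expected contextual Stackelberg regret).** The utility that the leader forgoes relative to a policy $\pi:\mathcal Z\to\mathcal X$ is
$$R(T,\pi):=2\sum_{t=1}^T\big(\ell(z_t,x_t)-\ell(z_t,\pi(z_t))\big)[f_t].$$
The expected regret is $\bar R(T):=\sup_\pi\mathbb E[R(T,\pi)]$, where the supremum is over all policies.

This is the quantity that the proofs of Balcan et al. bound. As in Harris et al. (2024, Definitions 4.5 and 4.9), the benchmark may depend on the law of the stochastic sequence but not on its realization.

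Definition 2.1 of Balcan et al., read literally, fits the benchmark to both realized sequences, and no algorithm can compete with that. To see this, let the contexts be distinct, let the types be uniform on $\{1,2\}$, and pay the leader $1$ for guessing the type and $0$ otherwise. The fitted policy earns $T$, while every leader earns $T/2$ in expectation.

We compete with all policies through a finite family.

**Definition 2.2 (Grid policies).** Let $\Omega$ be the set of vectors in $\mathbb Z_{\ge0}^K$ whose entries sum to at most $T$, and let $N:=|\Omega|\le(T+1)^K$. For $\omega\in\Omega$ and $z\in\mathcal Z$, fix a strategy $\pi^\omega(z)$ with
$$\langle\omega,\ell(z,\pi^\omega(z))\rangle\le 1+\inf_{x\in\mathcal X}\langle\omega,\ell(z,x)\rangle .$$

Because of the additive slack, it does not matter whether the infimum is attained.

**Lemma 2.3.** *Let $p\in\Delta([K])$ and let $\omega=\lfloor Tp\rfloor$, rounded coordinatewise. For all $z\in\mathcal Z$ and $x\in\mathcal X$,*
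$$T\,\big\langle p,\ \ell(z,\pi^\omega(z))-\ell(z,x)\big\rangle\le K+1.$$

## 3 Multiplicative weights with a rational update

> **Algorithm 1: Rational weights**
>
> **Input:** $\eta>0$. Set $w_1(\omega)=1$ for all $\omega\in\Omega$.
>
> For $t=1,\dots,T$:
>
> 1. Let $W_t=\sum_\omega w_t(\omega)$ and $q_t=w_t/W_t$.
> 2. Observe $z_t$, draw $\omega_t\sim q_t$, commit to $x_t=\pi^{\omega_t}(z_t)$, and observe $c_t$.
> 3. Let $H_t\subseteq\mathbb R^\Omega$ be the span of the $K$ functions $\omega\mapsto\ell(z_t,\pi^\omega(z_t))[i]$. Take an orthonormal basis $\phi_1,\dots,\phi_m$ of $H_t$ for the inner product $\langle g,h\rangle_t=\sum_\omega q_t(\omega)g(\omega)h(\omega)$.
> 4. For every $\omega\in\Omega$, set
> $$Y_t(\omega)=\eta\,c_t\sum_{j=1}^m\phi_j(\omega)\phi_j(\omega_t),\qquad s_t(\omega)=\eta^2\sum_{j=1}^m\phi_j(\omega)^2,$$
> $$w_{t+1}(\omega)=w_t(\omega)\cdot\frac{1+s_t(\omega)}{1+Y_t(\omega)+Y_t(\omega)^2}.$$

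Since $1+y+y^2\ge3/4$ for all real $y$, the weights stay positive, so $\langle\cdot,\cdot\rangle_t$ is indeed an inner product.

Whichever type arrives, the losses of the grid policies form a function in $H_t$, a space of dimension $m\le K$. As a result $Y_t(\omega)/\eta$ is an unbiased estimate of the loss of $\pi^\omega$. The second moment of $Y_t(\omega)$ is at most $s_t(\omega)$. This bound may be huge for a single policy, but its average under $q_t$ is at most $\eta^2K$.

The usual analysis of exponential weights needs $e^{-y}\le1-y+y^2$, which fails for very negative $y$. With $1/(1+y+y^2)$ in place of $e^{-y}$, the inequality holds on the whole real line. The price is that a policy loses weight merely for having a noisy estimate. The numerator $1+s_t(\omega)$ refunds this loss, and the cost of the refund depends only on the *average* of $s_t$.

**Lemma 3.1.** *However the contexts and types are chosen, for every $\eta>0$ and $\omega\in\Omega$, Algorithm 1 satisfies*
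$$\mathbb E[R(T,\pi^\omega)]\le\frac{2\log N}{\eta}+6\eta KT.$$

We set $\eta=\sqrt{\log(T+1)/(3T)}$. The right side is then at most $4\sqrt3\,K\sqrt{T\log(T+1)}\le 7K\sqrt{T\log(T+1)}$. It remains to name a good grid policy in each setting.

### 3.1 Adversarial contexts and stochastic follower types

Here an adversary picks $z_t$ after seeing the past. The type $f_t$ is drawn from an unknown distribution $p$, independently of the past and of $z_t$. The grid policy indexed by $\lfloor Tp\rfloor$ is nearly optimal in every context.

**Theorem 3.2.** *With adversarial contexts and stochastic types, Algorithm 1 satisfies*
$$\bar R(T)\le 7K\sqrt{T\log(T+1)}+2K+2.$$

### 3.2 Stochastic contexts and adversarial follower types

Now an adversary picks $f_t$ after seeing the past. The context $z_t$ is drawn from an unknown distribution $\mathcal P$, independently of the past and of $f_t$. The expected type frequencies play the role of $p$.

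**Theorem 3.3.** *With stochastic contexts and adversarial types, Algorithm 1 satisfies*
$$\bar R(T)\le 7K\sqrt{T\log(T+1)}+2K+2.$$

Against an adaptive adversary, one might also let the benchmark be optimized for $\mathcal P$ and the *realized* types. That objective depends on the types only through their count vector $\hat n\in\Omega$. The stronger benchmark costs a constant factor.

**Proposition 3.4.** *In the setting of Theorem 3.3, every fixed family of policies $(\rho_n)_{n\in\Omega}$ satisfies $\mathbb E[R(T,\rho_{\hat n})]=O\big(K\sqrt{T\log(T+1)}\big)$.*

### 3.3 Extension to unknown utilities

Balcan et al. also allow $u(z,a_l,a_f)=\langle z,U(a_l,a_f)\rangle$ with unknown $U(a_l,a_f)\in\mathbb R^d$. Using their feature map, we only need a different grid and a larger space $H_t$. Let $D:=dK|\mathcal A_l||\mathcal A_f|$.

**Corollary 3.5.** *Suppose that $u$ has this form, and that all entries of $z$ and $U$ lie in $[-1,1]$. In both settings, a variant of Algorithm 1 that does not know $U$ achieves $\bar R(T)=O\big(D\sqrt{T\log(T+1)}\big)$.*

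### 3.4 Runtime

A round of Algorithm 1 takes $N$ approximate offline optimizations and $O(NK^2)$ further arithmetic operations. The number of these steps is polynomial in $T$ for fixed $K$, and exponential in $K$. The algorithms of Balcan et al. enumerate approximate extreme points of the best-response regions. There may be exponentially many of these, but no factor $T^K$ arises, so their algorithms can be much faster over long horizons.

## 4 Other applications

The proofs of Theorems 3.2 and 3.3 use no structure on $\mathcal X$. They require only a known map $\ell:\mathcal Z\times\mathcal X\to[0,1]^K$ and feedback $c_t\in[0,1]$ with conditional mean $\ell(z_t,x_t)[f_t]$. They therefore apply unchanged to the two applications of Balcan et al. (2026, Section 4), with utilities scaled to $[-1,1]$.

In simultaneous second-price auctions, $x$ is a bid vector and the types are the $K$ possible vectors of competing bids. In Bayesian persuasion, $x$ is a signaling scheme and the types are those of the receiver. In each case the regret is $O(K\sqrt{T\log T})$ in both settings.

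## 5 Conclusion

Square-root regret in Stackelberg games with side information follows from a rounding step and a second-moment calculation, once the exponential update is replaced by a rational one. We leave open whether an equally short analysis exists for an algorithm that avoids enumerating the policy grid.

## A Appendix for Sections 2 and 3

### A.1 Proof of the main theorems

**Proof of Lemma 2.3.** Let $g=\ell(z,\pi^\omega(z))-\ell(z,x)\in[-1,1]^K$. By Definition 2.2, and since $Tp-\omega\in[0,1]^K$,
$$\langle Tp,g\rangle=\langle\omega,g\rangle+\langle Tp-\omega,g\rangle\le1+K.\qquad\blacksquare$$

**Proof of Lemma 3.1.** Let $\mathbb E_t$ denote expectation given the past, $z_t$ and $f_t$. This conditioning fixes $q_t$, the basis and $s_t$. Put
$$L_t(\omega)=\ell(z_t,\pi^\omega(z_t))[f_t],\qquad \bar L_t=\sum_\omega q_t(\omega)L_t(\omega)=\mathbb E_t[L_t(\omega_t)].$$
We have $L_t\in H_t$, $\ \mathbb E_t[c_t\mid\omega_t]=L_t(\omega_t)$ and $c_t^2\le1$. Orthonormality therefore gives
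$$
\begin{aligned}
\mathbb E_t[Y_t(\omega)]&=\eta\sum_j\phi_j(\omega)\langle\phi_j,L_t\rangle_t=\eta L_t(\omega),\\
\mathbb E_t[Y_t(\omega)^2]&\le\eta^2\sum_{j,k}\phi_j(\omega)\phi_k(\omega)\langle\phi_j,\phi_k\rangle_t=s_t(\omega),\\
\sum_\omega q_t(\omega)s_t(\omega)&=\eta^2\sum_j\langle\phi_j,\phi_j\rangle_t\le\eta^2K.
\end{aligned}
$$

Consider first a single weight. Since $L_t(\omega)\ge0$ and $s_t(\omega)\ge0$,
$$\mathbb E_t\!\left[\frac{w_t(\omega)}{w_{t+1}(\omega)}\right]\le\frac{1+\eta L_t(\omega)+s_t(\omega)}{1+s_t(\omega)}\le1+\eta L_t(\omega).\tag{1}$$

Next consider the total weight. For every real $y$ we have $(1+y+y^2)(1-y+y^2)=1+y^2+y^4\ge1$ and $1+y+y^2\ge\frac12$. Hence $\frac{1+s}{1+y+y^2}\le1-y+y^2+2s$ for all $s\ge0$, and so
$$\mathbb E_t\!\left[\frac{W_{t+1}}{W_t}\right]\le\sum_\omega q_t(\omega)\big(1-\eta L_t(\omega)+3s_t(\omega)\big)\le1-\eta\bar L_t+3\eta^2K.\tag{2}$$

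Finally, $q_1(\omega)=1/N$ and $q_{T+1}(\omega)\le1$, so
$$-\log N\le\log\frac{q_1(\omega)}{q_{T+1}(\omega)}=\sum_{t=1}^T\left(\log\frac{w_t(\omega)}{w_{t+1}(\omega)}+\log\frac{W_{t+1}}{W_t}\right).\tag{3}$$
Apply $\log x\le x-1$ to each term, take expectations, and use (1) and (2):
$$-\log N\le\eta\,\mathbb E\sum_{t=1}^T\big(L_t(\omega)-\bar L_t\big)+3\eta^2KT=-\frac\eta2\,\mathbb E[R(T,\pi^\omega)]+3\eta^2KT.$$
Rearranging proves the lemma. $\blacksquare$

**Proof of Theorems 3.2 and 3.3.** Define the deterministic vector $p\in\Delta([K])$ by $p[i]=\frac1T\sum_t\mathbb P(f_t=i)$, where the probabilities refer to the run of Algorithm 1. In Theorem 3.2 this is the type distribution. Let $\omega=\lfloor Tp\rfloor$, fix any policy $\pi$, and put $g(z)=\ell(z,\pi^\omega(z))-\ell(z,\pi(z))$. Then
$$R(T,\pi)=R(T,\pi^\omega)+2\sum_{t=1}^Tg(z_t)[f_t].$$
In both settings $z_t$ and $f_t$ are independent, so
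$$\mathbb E\sum_{t=1}^Tg(z_t)[f_t]=\sum_{t=1}^T\sum_{i=1}^K\mathbb P(f_t=i)\,\mathbb E\big[g(z_t)[i]\big]=\sum_{t=1}^T\mathbb E\langle p,g(z_t)\rangle.$$
The second equality holds because one of the two factors does not depend on $t$: the first in Theorem 3.2, and the second in Theorem 3.3. By Lemma 2.3 the last sum is at most $K+1$. Lemma 3.1, with our choice of $\eta$, now gives
$$\mathbb E[R(T,\pi)]\le7K\sqrt{T\log(T+1)}+2(K+1).\qquad\blacksquare$$

### A.2 Proofs of the extensions

Nothing below is needed for Theorems 3.2 and 3.3.

**Proof of Proposition 3.4.** Let
$$S_\omega=\prod_{t=1}^T\frac{w_t(\omega)}{w_{t+1}(\omega)}\,e^{-\eta L_t(\omega)}.$$
By (1), each factor has conditional mean at most $1$, so $\mathbb E[S_\omega]\le1$. Jensen's inequality gives $\mathbb E\log\sum_\omega S_\omega\le\log N$. Inequality (3) holds pathwise for all $\omega$, and at $\omega=\hat n$ it yields
$$-\log N\le\log\sum_\omega S_\omega+\eta\sum_tL_t(\hat n)+\sum_t\left(\frac{W_{t+1}}{W_t}-1\right).$$
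Taking expectations and using (2), we get $\mathbb E[R(T,\pi^{\hat n})]\le4\log N/\eta+6\eta KT$.

To pass from $\pi^{\hat n}$ to $\rho_{\hat n}$, define for each $n\in\Omega$
$$g_n(z)=\ell(z,\pi^n(z))-\ell(z,\rho_n(z)),\qquad \bar g_n=\mathbb E_{z\sim\mathcal P}[g_n(z)],\qquad M_n=\sum_t\big(g_n(z_t)-\bar g_n\big)[f_t].$$
By Definition 2.2,
$$\sum_tg_{\hat n}(z_t)[f_t]=\langle\hat n,\bar g_{\hat n}\rangle+M_{\hat n}\le1+\max_nM_n.$$
Hoeffding's lemma states that a random variable $X\in[-1,1]$ satisfies $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/2}$ for all real $\lambda$. Applying it in each round, given the past and $f_t$, shows that $\mathbb Ee^{\lambda M_n}\le e^{\lambda^2T/2}$. By Jensen's inequality, $\mathbb E\max_nM_n\le\log N/\lambda+\lambda T/2$ for every $\lambda>0$, and the best $\lambda$ gives $\sqrt{2T\log N}$. Altogether,
$$\mathbb E[R(T,\rho_{\hat n})]\le\frac{4\log N}{\eta}+6\eta KT+2+2\sqrt{2T\log N}=O\big(K\sqrt{T\log(T+1)}\big).\qquad\blacksquare$$

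**Proof of Corollary 3.5.** For $p\in\Delta([K])$, define $h(z,x),\ \theta(p)\in[-1,1]^D$ by
$$h(z,x)[i,a_l,a_f,j]=z[j]\,x[a_l]\,\mathbf 1\{b_i(z,x)=a_f\},\qquad\theta(p)[i,a_l,a_f,j]=p[i]\,U(a_l,a_f)[j].$$
The map $h$ is known to the leader, and $\langle p,\ell(z,x)\rangle=\frac12\big(1-\langle\theta(p),h(z,x)\rangle\big)$.

Run Algorithm 1 with $\Omega=\{-T,\dots,T\}^D$, so that $N=(2T+1)^D$. Let $\pi^\omega(z)$ maximize $\langle\omega,h(z,\cdot)\rangle$ up to an additive $1$. Let $H_t$ be spanned by the constant function and the $D$ coordinates of $\omega\mapsto h(z_t,\pi^\omega(z_t))$. Taking $p$ to be the point mass on $f_t$ shows that $L_t\in H_t$. Hence Lemma 3.1 holds with $D+1$ in place of $K$.

For $\omega=\lfloor T\theta(p)\rfloor$, the argument of Lemma 2.3 gives
$$T\big\langle p,\ell(z,\pi^\omega(z))-\ell(z,x)\big\rangle=\tfrac12\big\langle T\theta(p),\,h(z,x)-h(z,\pi^\omega(z))\big\rangle\le\tfrac12(1+2D).$$
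The proof of Theorems 3.2 and 3.3, with this $\omega$, then yields $\bar R(T)\le2\log N/\eta+6\eta(D+1)T+2D+1$. Taking $\eta=\sqrt{\log(2T+1)/T}$ completes the proof. $\blacksquare$
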